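# A classification of designs for nonparametric maximum likelihood with unobserved sub-population identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonparametric maximum likelihood estimator (NPMLE) of several sub-population distributions when each observation carries only a vector of membership probabilities, which takes finitely many values. For continuous outcomes this estimator is known to be inconsistent. We ask how the amount of rounding needed to repair it depends on the design, that is, on the law of the membership probabilities. We assume continuous positive densities on a common compact interval, round to a growing number of equal cells holding $\lambda$ of the $n$ observations on average, and give equal masses to cells with equal counts. There are then exactly three types of design. If all identifiers are observed, no rounding is needed. For any other series-parallel design, a property checked by pooling groups two at a time, the NPMLE is efficient for all such densities if and only if $\lambda/\log n\to\infty$. For every remaining design the condition is $\lambda/n^{1/4}\to\infty$. The classification rests on a rigidity property of maximum likelihood in finite linear Poisson models: the second-order bias vanishes identically only for series-parallel models, and for those the whole bias is exponentially small. We classify several common genetic designs.

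**AMS 2000 subject classifications:** Primary 62G05, 62G20; secondary 62F12.

**Keywords and phrases:** Finite mixed samples, grouped data, higher-order bias, semiparametric efficiency, series-parallel design.

## 1. Introduction

Genetic studies often record a trait without the genotype that influences it. In a kin-cohort study, a relative's genotype is known only through probabilities computed from the proband (Wacholder et al., 1998). In a quantitative trait locus (QTL) experiment, the probabilities come from flanking markers (Wu et al., 2007). The sample then consists of a few groups, each drawn from a known mixture of the genotype-specific distributions.

To describe such data, let $Q$ take distinct values $u_1,\dots,u_m$ with probabilities $\pi_1,\dots,\pi_m>0$. The $u_j$ are probability vectors that span $R^p$, $p\ge2$. We call the law of $Q$ the *design*. Given $Q=q$, the outcome $S$ has density $q^Tf(s)$. We assume that $f$ belongs to the set $\mathcal F$ of $p$-vectors of continuous, strictly positive densities on $[0,1]$. From independent copies $(q_i,s_i)$, $i=1,\dots,n$, we estimate $F(t)=\int_0^tf(s)ds$.

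Ma and Wang (2012) derived the efficiency bound for this problem and attained it with an estimating equation. They also discovered that maximizing the likelihood over the component distributions, which they call the type II NPMLE, gives an inconsistent estimator. This estimator has the attraction of returning genuine distribution functions, and it has been used in kin-cohort analysis (Chatterjee and Wacholder, 2001). Later proposals replace the likelihood by a binomial one (Qin et al., 2014) or a smoothed one (Yu et al., 2019).

A simpler remedy is to keep the likelihood and round the outcomes. Van der Laan (1996) repaired the NPMLE for bivariate censored data by discretization and proved efficiency when the cells shrink slowly enough. Maathuis and Wellner (2008) used discretization for continuous marks, and Gassiat et al. (2018) proved efficiency of slowly refined histograms in multidimensional mixtures. These results concern other models and give sufficient conditions. Since rounding sacrifices resolution, one would like to know how little of it a given study needs.

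Here we ask which designs allow the type II NPMLE to work with almost no rounding, and we answer the question for every design. Apart from fully labelled samples, the required number of observations per cell has threshold either $\log n$ or $n^{1/4}$. Nothing in between occurs, and a combinatorial property of the design decides which threshold applies. The dependence on the design is delicate. In a backcross, for example, the threshold is $\log n$ when the QTL is midway between its flanking markers and $n^{1/4}$ at every other position between them.

The exponent $1/4$ alone is what one would expect from the absence of first-order bias under an identity link (Cordeiro and McCullagh, 1991). Our main contribution is to determine all designs in which the next bias term also cancels, and to show that every later term then cancels with it. We also show that an exponentially small bias always remains when some identifiers are missing. We know of no earlier classification of this kind.

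Section 2 defines the estimator and series-parallel designs. Section 3 states the classification, and Section 4 gives the results on bias from which it follows. Section 5 treats genetic examples and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Estimation procedure

### 2.1. The rounded type II NPMLE

Divide $[0,1]$ into $J=J_n\to\infty$ cells of equal length, and let $\lambda=n/J$. Let $N_{kj}$ count the observations in cell $k$ with $q_i=u_j$, and write $N_k=(N_{k1},\dots,N_{km})$. Choose $\check x_1,\dots,\check x_J\in R^p$ to maximize

$$\sum_{k=1}^J\sum_{j=1}^mN_{kj}\log(u_j^Tx_k)\quad\text{subject to}\quad x_k\ge0,\quad J^{-1}\sum_{k=1}^Jx_k=1_p,\tag{1}$$

and set $\check F(t)=J^{-1}\sum_{k\le Jt}\check x_k$.

The maximizer need not be unique. We call it *symmetric* if $N_k=N_{k'}$ implies $\check x_k=\check x_{k'}$. By concavity a symmetric maximizer always exists. When no cell holds two observations, it assigns the masses of the type II NPMLE of Ma and Wang (2012), who make the same symmetric choice.

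Write

$$v_j=\pi_ju_j,\qquad \bar u=\sum_jv_j,\qquad \mu_j(x)=v_j^Tx,\qquad A(x)=\sum_j\frac{v_jv_j^T}{\mu_j(x)}.$$

Let $\Gamma(t)=\int_0^tA^{-1}\{f(s)\}ds$ and $K_t=\Gamma(t)\Gamma(1)^{-1}$. By Theorem 1 of Ma and Wang (2012), the efficient influence function for $F(t)$ is

$$\phi_t(q,s)=\frac{\{I(s\le t)I_p-K_t\}A^{-1}\{f(s)\}q}{q^Tf(s)}.$$

Throughout, $|\cdot|$ is the $\ell_1$ norm and $\|g\|=\max_{1\le k\le J}|g(k/J)|$. We say that $\check F$ is *consistent at $f$* if $\|\check F-F\|=o_p(1)$. It is *efficient at $f$* if

$$\Big\|\check F-F-n^{-1}\sum_{i=1}^n\phi_\cdot(q_i,s_i)\Big\|=o_p(n^{-1/2}).$$

### 2.2. Series-parallel designs

To *pool* groups $i$ and $j$ is to replace $v_i$ and $v_j$ by $v_i+v_j$. The new group has probability $\pi_i+\pi_j$, and its mixing vector is the weighted average of $u_i$ and $u_j$.

**Definition.** A pooling is *admissible* if the two vectors are proportional, or if it lowers the rank of the family of vectors. A design is *series-parallel* if a sequence of admissible poolings reduces it to one group. It is *labelled* if every $u_j$ is a unit coordinate vector.

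Every design with $m=p$ is series-parallel, since each pooling lowers the rank. This includes the labelled designs. When $m>p$, the property depends on the frequencies $\pi_j$ as well as on the $u_j$.

**Remark 1.** The admissible poolings are the parallel and series reductions of the matroid of $v_1,\dots,v_m,\bar u$ that avoid $\bar u$, which explains the name. The maximum likelihood degree of a linear model is the number of bounded regions of its hyperplane arrangement (Huh and Sturmfels, 2014, Theorem 1.20). That number is the beta invariant of the matroid (Zaslavsky, 1975), which equals one exactly for series-parallel matroids (Brylawski, 1971). Thus series-parallel designs are those for which the model of a single cell has maximum likelihood degree one. The proofs below do not use these facts.

## 3. The classification of designs

**Theorem 1.** *Let $J\to\infty$, and let $\check F$ be computed from a symmetric maximizer of (1).*

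*(a) If the design is labelled, $\check F$ is efficient at every $f\in\mathcal F$, whatever the behavior of $\lambda$.*

*(b) If the design is series-parallel but not labelled, $\check F$ is efficient at every $f\in\mathcal F$ if and only if $\lambda/\log n\to\infty$.*

*(c) If the design is not series-parallel, $\check F$ is efficient at every $f\in\mathcal F$ if and only if $\lambda/n^{1/4}\to\infty$.*

*In cases (b) and (c), $\check F$ is consistent at every $f\in\mathcal F$ if and only if $\lambda\to\infty$. All the sufficiency statements hold for arbitrary maximizers.*

The proof is in Appendix A.8.

In terms of resolution, an unlabelled series-parallel design allows $o(n/\log n)$ cells, while a design that is not series-parallel allows only $o(n^{3/4})$. The statement on consistency extends the finding of Ma and Wang (2012): for every unlabelled design, the inconsistency survives any rounding that leaves a bounded average number of observations per cell.

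## 4. Understanding the bias

### 4.1. The bias in a single cell

The cells in (1) interact only through the normalization constraint. Removing it with a multiplier $b>0$ leads to

$$D(y,b)\in\arg\max_{x\ge0}\Big\{\sum_jy_j\log\mu_j(x)-b^Tx\Big\}.\tag{2}$$

This is the decomposition familiar from the program of Eisenberg and Gale (1959), with $b$ in the role of a price. The population value of $b$ is $\bar u$.

For $x>0$, let $N_1,\dots,N_m$ be independent Poisson counts with means $\lambda\mu_j(x)$, and write $E_0$ for expectation under this law. Then $D(N/\lambda,\bar u)$ is a maximum likelihood estimator of $x$. For any fixed choice among maximizers, its bias is

$$\rho_\lambda(x)=E_0D(N/\lambda,\bar u)-x.$$

Put $\ell_j=v_j/\mu_j$ and $H_{ij}=\ell_i^TA^{-1}\ell_j$, and define the rational functions

$$\chi_i=-H_{ii}^2+\sum_j\mu_j\big(H_{ij}^3+H_{ij}^2H_{jj}\big)-\sum_{j,k}\mu_j\mu_kH_{ij}H_{ik}H_{jk}^2,\tag{3}$$

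$$\gamma=\sum_iv_i\chi_i,\qquad\beta=A^{-1}\gamma.$$

**Theorem 2.** *As $\lambda\to\infty$, uniformly on compact subsets of $(0,\infty)^p$,*

$$\rho_\lambda(x)=\lambda^{-2}\beta(x)+O(\lambda^{-5/2}).\tag{4}$$

*The following statements are equivalent.*

*(i) The design is series-parallel.*

*(ii) On each compact subset of $(0,\infty)^p$, $\rho_\lambda=O(e^{-c\lambda})$ for some $c>0$.*

*(iii) $\beta$ vanishes identically.*

The proof is in Appendices A.2–A.4.

The substance of the theorem is that (iii) implies (i). We show that the condition $\beta\equiv0$ passes to every face of the polytope $\{x:\mu_j(x)\ge0,\ \sum_j\mu_j(x)=1\}$. Examining the poles of $\beta$ then restricts the edges and the triangular faces. Finally, a shortest edge of the polytope identifies two groups that can be pooled.

### 4.2. Accumulation over the cells

The biases of the cells add up, as in other problems with incidental parameters (Neyman and Scott, 1948; Hahn and Newey, 2004). Define

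$$B(t)=\int_0^1\{I(s\le t)I_p-K_t\}\beta\{f(s)\}ds.$$

**Theorem 3.** *Let $f\in\mathcal F$, $J\to\infty$ and $\lambda\to\infty$. For any maximizer of (1),*

$$\Big\|\check F-F-n^{-1}\sum_{i=1}^n\phi_\cdot(q_i,s_i)-\lambda^{-2}B\Big\|=o_p(n^{-1/2}+\lambda^{-2}).$$

*If the design is series-parallel, then $B=0$ and the left side is $o_p(n^{-1/2})+O_p(e^{-c\lambda})$, where $c>0$ depends on $f$ and the design.*

Outside the series-parallel class, a nonzero $B$ is the typical case.

**Proposition 1.** *Suppose the design is not series-parallel. The set of $f$ with $B\not\equiv0$ is open and dense in $\mathcal F$ for the supremum norm. When $p=2$, it contains every $f$ with $f_1\ne f_2$.*

The proofs are in Appendices A.5 and A.6.

### 4.3. The bias that always remains

**Theorem 4.** *Suppose the design is not labelled, and let $\epsilon>0$. There are $f\in\mathcal F$ and $c>0$ such that, for any sequence $J\to\infty$ and any symmetric maximizer of (1),*

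$$\|\check F-F\|\ge ce^{-\epsilon\lambda}-O_p\{n^{-1/2}(1+\lambda)^m\}.$$

The proof is in Appendix A.7. An observation of uncertain origin must contribute mass to some component, so the estimator is biased where the density of that component is zero. The bias is an entire function of the density values, with growth exponential in $\lambda$. It therefore cannot be much smaller than exponential at nearby positive densities.

## 5. Examples

For two sub-populations the criterion can be read off from the design.

**Corollary 1.** *When $p=2$, a design is series-parallel if and only if at most two of the $u_j$ differ from $\bar u$.*

The proof is at the end of Appendix A.4. In particular, the design used in Appendix A.6 of Ma and Wang (2012) to exhibit the inconsistency belongs to case (b) of Theorem 1. The designs of their first two simulations, with six and four mixing vectors, belong to case (c) for all group frequencies.

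### 5.1. QTL mapping

Consider a backcross without interference. Let $r_1,r_2\in(0,1/2)$ be the recombination fractions between the QTL and its flanking markers. In the four marker classes, a given QTL genotype has probabilities $a$, $a'$, $1-a'$ and $1-a$, where

$$\frac a{1-a}=\frac{(1-r_1)(1-r_2)}{r_1r_2},\qquad\frac{a'}{1-a'}=\frac{(1-r_1)r_2}{r_1(1-r_2)}.$$

Their mean is $1/2$. If $r_1=r_2$, then $a'=1/2$ and the threshold is $\log n$. Otherwise there are four distinct values and the threshold is $n^{1/4}$.

### 5.2. Kin-cohort studies

Let a dominant allele have frequency $\theta\in(0,1)$ under random mating. A parent of a proband with zero, one or two copies is a carrier with probability $\theta$, $(1+\theta)/2$ or $1$, respectively. If only the first two kinds of proband occur, the threshold is $\log n$. If all three occur, it is $n^{1/4}$ unless the two homozygous kinds are equally frequent.

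### 5.3. Partially informative genotyping

Let $p=3$. Suppose each subject is assigned at random either to exact genotyping or to an assay that cannot separate genotypes 1 and 2. Pooling the exactly typed groups 1 and 2 lowers the rank, and gives a vector proportional to that of the ambiguous group. Hence the design is series-parallel.

Now add a second assay that cannot separate genotypes 2 and 3. Step 4 of Appendix A.4 shows that the design is no longer series-parallel, so the threshold rises from $\log n$ to $n^{1/4}$.

## 6. Discussion

The amount of rounding that the type II NPMLE needs is determined by a combinatorial property of the design. Theorem 2 also has an interpretation in algebraic statistics. By Remark 1, a single bias coefficient detects whether a linear model has maximum likelihood degree one. Whether there is a similar characterization among the nonlinear models with rational estimators studied by Duarte et al. (2021) is a natural further question.

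The classification is asymptotic and treats the design as fixed. Since $\beta$ is continuous in the design, it is small near a series-parallel design, and the distinction may then be slight at moderate $n$. We have not studied this numerically. The necessary conditions concern validity over all of $\mathcal F$, so particular densities may need less rounding. Theorem 4 uses symmetry of the maximizer. Positivity of the densities and finiteness of the design are used throughout, and censored outcomes are not covered.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\lambda$. We write $\mu(x)=\{\mu_1(x),\dots,\mu_m(x)\}$.

### A.1. Preliminaries

*The multiplier.* Scaling $x$ in (2), and comparing the objectives at $b$ and $b'$, show that all maximizers satisfy

$$b^TD(y,b)=|y|,\qquad(b-b')^T\{D(y,b)-D(y,b')\}\le0.\tag{A.1}$$

Let $y_k=N_k/\lambda$. The Kuhn–Tucker conditions for (1) give a vector $\check b\ge0$ such that each $\check x_k$ solves (2) at $(y_k,\check b)$. They imply $\check b_l\,u_j^T\check x_k\ge y_{kj}u_{jl}$. Averaging over $k$ gives $\check b_l\ge\hat\pi_ju_{jl}$, where $\hat\pi_j$ is the sample fraction of group $j$. Averaging $\check b^T\check x_k=|y_k|$ gives $\check b^T1_p=1$. Hence, with probability tending to one, $c\le\check b_l\le1$ for all $l$, and

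$$|y_k|\le|\check x_k|\le C|y_k|\quad\text{for all }k.\tag{A.2}$$

*Smoothness.* Fix a compact set $\mathcal X\subset(0,\infty)^p$. The equation $\sum_jy_jv_j/\mu_j(D)=b$ has the solution $D=x$ at $(y,b)=\{\mu(x),\bar u\}$. By the implicit function theorem and strict concavity, there is $\eta>0$ with the following property. For $x\in\mathcal X$, $|y-\mu(x)|\le\eta$ and $|b-\bar u|\le\eta$, the maximizer $D(y,b)$ is unique, positive and smooth, with bounded derivatives of each fixed order. At $\{\mu(x),\bar u\}$,

$$\partial D/\partial y_j=A^{-1}\ell_j,\qquad\partial D/\partial b^T=-A^{-1}.$$

We take $\eta$ small enough that (A.1) gives $|D(y,b)|\le C|y|$ for all $y$ when $|b-\bar u|\le\eta$. For $y=N/\lambda$ and $\lambda\ge1$, Poisson tail bounds give

$$E_0\big[(1+|y|)I\{|y-\mu(x)|>\eta\}\big]\le Ce^{-c\lambda}.\tag{A.3}$$

*Poisson comparison.* Let $x_k$ be the average of $f$ over cell $k$. The actual counts are distributed as independent Poisson counts with means $\lambda\mu_j(x_k)$, conditioned to have total $n$.

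Split the cells into the first $\lfloor J/2\rfloor$ and the rest. Each half has probability bounded away from zero and one. The likelihood ratio of the counts in one half, relative to the Poisson law, is at most

$$\frac{\max_rP_0(\text{the other half has total }r)}{P_0(\text{the total is }n)},$$

which is bounded by Stirling's formula. Thus $Eg(N_k)\le CE_0g(N_k)$ for $g\ge0$. Doob's inequality, applied in each half, gives

$$E\max_{r\le J}\Big|\sum_{k\le r}\{g_k(N_k)-E_0g_k(N_k)\}\Big|^2\le C\sum_kE_0|g_k(N_k)|^2.\tag{A.4}$$

### A.2. Derivation of (4)

Give $R^m$ coordinatewise multiplication and the inner product $\langle g,h\rangle=\sum_j\mu_jg_jh_j$. Let $P$ be the orthogonal projection onto $\{(\ell_j^Th)_j:h\in R^p\}$, and let $\varphi_1,\dots,\varphi_p$ be an orthonormal basis of this space. Then $H_{ij}=\sum_a\varphi_a(i)\varphi_a(j)$.

Put $\varepsilon=(y-\mu)/\mu$ and $\delta_j=\ell_j^T\{D(y,\bar u)-x\}$. Near $y=\mu$, the score equation is

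$$P\{(\varepsilon-\delta)/(1+\delta)\}=0.$$

Write $\zeta=\varepsilon-P\varepsilon$. Expanding the equation, the homogeneous terms of $\delta$ of degrees one to four are

$$\begin{aligned}
\delta^{(1)}&=P\varepsilon,\qquad\delta^{(2)}=-P\{\zeta\delta^{(1)}\},\\
\delta^{(3)}&=P\{-\zeta\delta^{(2)}+\zeta(\delta^{(1)})^2+\delta^{(1)}\delta^{(2)}\},\\
\delta^{(4)}&=P\{-\zeta\delta^{(3)}+2\zeta\delta^{(1)}\delta^{(2)}-\zeta(\delta^{(1)})^3+(\delta^{(2)})^2-(\delta^{(1)})^2\delta^{(2)}+\delta^{(1)}\delta^{(3)}\}.
\end{aligned}$$

The remainder is at most $C|y-\mu|^5$ for all $y\ge0$, because $D$ grows at most linearly. Its expectation is $O(\lambda^{-5/2})$.

In the following calculation, repeated basis indices $a,b,c,d$ are summed. Let

$$\psi_{ab}=(I-P)(\varphi_a\varphi_b),\qquad\psi_{abc}=(I-P)(\varphi_a\varphi_b\varphi_c),\qquad M_{abc}=\langle\varphi_a\varphi_b,\varphi_c\rangle.$$

Let $Z_a$, $Y_{ab}$ and $Y_{abc}$ be the inner products of $\varepsilon$ with $\varphi_a$, $\psi_{ab}$ and $\psi_{abc}$. The $a$th coordinates of $\delta^{(2)}$ and $\delta^{(3)}$ are

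$$-Y_{ab}Z_b\qquad\text{and}\qquad Y_{ab}Y_{bc}Z_c+Y_{abc}Z_bZ_c-M_{abc}Z_bY_{cd}Z_d.$$

The variables $\langle\varepsilon,g\rangle$ have covariances $\lambda^{-1}\langle g,h\rangle$ and third moments $\lambda^{-2}\langle gh,k\rangle$. Their fourth moments equal the sum over pairings plus $O(\lambda^{-3})$. Every $Y$ is uncorrelated with every $Z$, so $\delta^{(1)}$ and $\delta^{(2)}$ have mean zero. For fixed $a$, set

$$T_1=\langle\psi_{ab},\psi_{bcc}\rangle,\quad T_2=M_{bcd}\langle\psi_{ab},\psi_{cd}\rangle,\quad T_3=\langle\psi_{abc},\psi_{bc}\rangle,\quad T_4=M_{abc}\langle\psi_{bd},\psi_{cd}\rangle.$$

The three terms of $\delta^{(3)}$ have means $\lambda^{-2}$ times

$$T_1-T_2,\quad T_3,\quad-T_4.$$

Up to $O(\lambda^{-3})$, the six terms of $\delta^{(4)}$ have means $\lambda^{-2}$ times

$$-T_1+T_2,\quad-2T_3,\quad0,\quad T_4,\quad0,\quad T_4.$$

The total is

$$T_4-T_3=\big\langle\varphi_a,\ \varphi_b\varphi_c\langle\psi_{bd},\psi_{cd}\rangle-\varphi_b\varphi_c\psi_{bc}\big\rangle.$$

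Substituting $\psi_{bc}=\varphi_b\varphi_c-M_{bcd}\varphi_d$ shows that the second argument is the vector $\chi$ in (3). Since $(P\chi)_i=\ell_i^TA^{-1}\gamma$, (4) follows. In particular, (ii) implies (iii). □

### A.3. Proof that (i) implies (ii) in Theorem 2

For $y>0$, let $\hat\mu(y)$ maximize $\sum_j(y_j\log\nu_j-\nu_j)$ over positive vectors $\nu$ in $\mathcal L=\{\mu(x):x\in R^p\}$. For a single group, $\hat\mu=y$.

Suppose that groups $i$ and $j$ are admissibly pooled into a group $*$, with $y_*=y_i+y_j$. If $v_i=\alpha v_*$, then $\nu_i=\alpha\nu_*$ throughout $\mathcal L$. If the rank drops, then $\mathcal L$ contains the vector with entries $1$ and $-1$ at $i$ and $j$ and zeros elsewhere, so the split of $\nu_*$ is unrestricted. In both cases the objective separates, and $\hat\mu$ is obtained from the solution of the pooled problem by

$$\hat\mu_i=\alpha\hat\mu_*\qquad\text{or}\qquad\hat\mu_i=\hat\mu_*\,y_i/y_*,$$

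respectively. The same holds for $j$, and the other coordinates are unchanged.

Extend this recursion to all $y\ge0$ by using the true ratio $\mu_i/\mu_*$ in place of $y_i/y_*$ when $y_*=0$. Call the result $\tilde\mu$. Given the pooled counts, $N_i$ is binomial with success probability $\mu_i/\mu_*$. Induction therefore gives $E_0\tilde\mu=\mu$.

When $|y-\mu|\le\eta$, $D(y,\bar u)$ is an interior stationary point, so $\mu\{D(y,\bar u)\}=\tilde\mu$. For all $y$, both vectors are nonnegative with sum $|y|$. Now (A.3) and the injectivity of $x\mapsto\mu(x)$ give (ii). □

### A.4. Proof that (iii) implies (i) in Theorem 2

We prove the implication for any finite family of linear forms $v_j$ on a real vector space $X$, such that the forms span the dual space and are all positive at some point. Formula (3) defines $\beta$ for such a family, independently of coordinates. Let

$$\Pi=\Big\{x:\mu_j(x)\ge0\text{ for all }j,\ \sum_j\mu_j(x)=1\Big\},\qquad X_0=\Big\{w:\sum_jv_j(w)=0\Big\}.$$

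Then $\Pi$ is a polytope. We use standard facts about faces and vertex figures (Ziegler, 1995, Chapters 2 and 3).

Proportional forms have the same $\ell_j$, and each summation index in $A$ and $\gamma$ carries the weight $\mu_j$. Pooling proportional forms therefore changes neither $\beta$ nor $\Pi$, and we do so whenever convenient. Assume from now on that $\beta\equiv0$.

**Step 1: faces.** For a face $G$ of $\Pi$, restrict the forms to the linear span $X_G$ of $G$ and discard those that become zero. We claim that the resulting family has $\beta_G\equiv0$.

It suffices to treat a facet. After pooling, exactly one form, say $v_0$, vanishes on it. Let $x$ approach a relative interior point $x^0$ of $G$ from inside $\Pi$, and put $\tau=\mu_0(x)$. Use coordinates on $X_G$ together with the coordinate $v_0$. The only unbounded term of $A$ is $v_0v_0^T/\tau$, so block inversion gives

$$A^{-1}=\begin{pmatrix}A_G^{-1}(x^0)+o(1)&O(\tau)\\O(\tau)&\tau+O(\tau^2)\end{pmatrix}.$$

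For $i,j\ne0$, it follows that $H_{ij}$ tends to its value for the face, that $H_{i0}=O(1)$, and that $\tau H_{00}=1+O(\tau)$. For $i\ne0$, the terms of $\chi_i$ that involve the index $0$ sum to

$$\tau H_{i0}^2H_{00}(1-\tau H_{00})+O(\tau)=O(\tau).$$

Also,

$$\chi_0=-H_{00}^2(1-\tau H_{00})^2+O(1)=O(1),\qquad A^{-1}v_0=O(\tau).$$

Hence $\beta(x)\to\beta_G(x^0)$. Thus $\beta_G$ vanishes on the relative interior of $G$, and by homogeneity it vanishes identically.

**Step 2: singular points.** Let $x$ be any point of $X$, not necessarily in $\Pi$, at which no form vanishes and $\ker A(x)$ is spanned by one vector $w\ne0$. We claim that

$$\sum_jv_j(w)^3/\mu_j(x)^2=0.\tag{A.5}$$

The function $(\det A)^4\gamma$ is identically zero. It is a polynomial in the $\mu_j$, the $1/\mu_j$ and the entries of the adjugate of $A$. At $x$, the adjugate is $\sigma ww^T$ with $\sigma\ne0$, and only the last term of (3) contributes. Applying the resulting linear form to $w$ gives $-\sigma^4$ times the cube of the left side of (A.5), which proves the claim.

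If $\sum_j\mu_j(x)=1$, then $x^TAx=1$ and $x^TAw=0$ for $w\in X_0$. The kernel of $A$ can then be computed on $X_0$.

**Step 3: edges.** Apply Steps 1 and 2 to an edge, and parametrize its line by $\theta$. After pooling, the nonconstant forms are $b_j(\theta-\theta_j)$, $j=1,\dots,r$, with distinct roots and $\sum_jb_j=0$. On $X_0$, the matrix $A$ is the scalar

$$g(\theta)=\sum_j\frac{b_j}{\theta-\theta_j},$$

and the left side of (A.5) is $-g'(\theta)$.

The numerator of $g$ has degree at most $r-2$. The coefficient $b_j$ is positive for roots to the left of the interior of the edge and negative for roots to its right, and both kinds occur. Thus $g$ has a zero between any two consecutive roots on the same side. This gives $r-2$ zeros, which must all be simple. By (A.5), $r=2$. Therefore *on every edge, each form is constant or vanishes at an endpoint*.

From any vertex at which a form is not maximal, there is an edge along which it strictly increases. Consequently, *at every vertex, each form equals either zero or its maximum over $\Pi$*.

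**Step 4: triangular faces.** Let $x_1,x_2,x_3$ be barycentric coordinates on a triangular face. By Step 3, the pooled forms on its plane are $\alpha_ix_i$, $d_i(1-x_i)$ and possibly a constant, where $\alpha_i>0$ and $d_i\ge0$. Their sum is constant, so $\alpha_i-d_i=\kappa$ does not depend on $i$. We claim that *at most one $d_i$ is positive*.

Suppose instead that $d_3>0$ and $d_1+d_2>0$. On $X_0=\{h:h_1+h_2+h_3=0\}$, the quadratic form $A$ is $\sum_ih_i^2/w_i$, where

$$w_i(x_i)=\Big(\frac{\alpha_i}{x_i}+\frac{d_i}{1-x_i}\Big)^{-1}=\frac{x_i(1-x_i)}{\alpha_i-\kappa x_i}.$$

At the vertex $(0,0,1)$, these functions vanish and have derivatives $1/\alpha_1$, $1/\alpha_2$ and $-1/d_3$. Near that vertex, the equation $\sum_iw_i(x_i)=0$ therefore defines an analytic curve in the plane. It can be parametrized by $x_1=\theta$, and $dx_2/d\theta\ne0$ at zero.

The function $1-x_3$ is not identically zero on the curve. Otherwise $w_1(\theta)+w_2(-\theta)\equiv0$, which means

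$$(1-\theta)(\alpha_2+\kappa\theta)\equiv(1+\theta)(\alpha_1-\kappa\theta).$$

Comparing coefficients of $\theta$ would give $d_1+d_2=0$. Hence $1-x_3\sim a\theta^k$ for some $a\ne0$ and $k\ge1$.

For small $\theta\ne0$, no form vanishes on the curve, and the kernel of $A$ is spanned by $w=(w_1,w_2,w_3)$. The left side of (A.5) is

$$-\sum_i(1/w_i)'w_i^3=\sum_iw_i'w_i.$$

Its vanishing says that $w$ is tangent to the curve, so $dx_3/d\theta=w_3/w_1$. But

$$\frac{dx_3}{d\theta}\sim-ka\theta^{k-1},\qquad\frac{w_3}{w_1}\sim\frac{\alpha_1}{d_3}\,a\theta^{k-1}.$$

These have opposite signs, which proves the claim.

**Step 5: a shortest edge.** We now use induction on the number of forms. One form is series-parallel by definition. If two forms are proportional, pool them and apply the induction hypothesis. Otherwise $\Pi$ has an edge. Define the length of an edge $[x,x']$ as $\sum_j|\mu_j(x)-\mu_j(x')|$, and choose a shortest edge.

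Let $v_i$ satisfy $\mu_i(x)=0<\mu_i(x')$. We show that $v_i$ vanishes at every neighbor of $x$ other than $x'$. Suppose it does not. In the vertex figure at $x$, the vertices at which $v_i$ is positive form a connected graph, because each has an increasing path to the face where $v_i$ is maximal. Hence there is another neighbor $x''$ with $\mu_i(x'')>0$ such that $x,x',x''$ lie in a common two-dimensional face.

By Step 3, $v_i$ is maximal at both $x'$ and $x''$. It is not constant on this face, so $[x',x'']$ is an edge and the face is a triangle. Label $x$ as its third vertex. Then $d_3>0$, and Step 4 gives $d_1=d_2=0$. The edge $[x',x'']$ has length $2\kappa$, whereas $[x,x']$ has length $2\kappa+2d_3$. This contradicts our choice of edge.

The point $x$ and its neighbors span $X$. Any two forms that vanish at $x$ but not at $x'$ are therefore proportional, so there is at most one. Likewise, at most one form vanishes at $x'$ but not at $x$. All other forms are constant on the edge by Step 3. Since the forms span the dual space and have constant sum on $\Pi$, both of these forms exist. Call them $v_i$ and $v_j$.

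The vector $h=x'-x$ is annihilated by $v_i+v_j$ and by all the remaining forms. Pooling $i$ and $j$ thus lowers the rank and is admissible. Since $\ker v_j$ is a complement of the line through $h$, the pooled family is linearly isomorphic to the restriction of $\{v_k:k\ne j\}$ to $\ker v_j$.

This restriction is the family of a facet. Indeed, moving an interior point of $\Pi$ in direction $h$ makes $v_j$ vanish while every other form stays positive. By Step 1 its $\beta$ is zero, and by induction it is series-parallel. So is the original family. □

*Proof of Corollary 1.* If the design is series-parallel, then $\beta\equiv0$ by Appendices A.2 and A.3. Since $\Pi$ is a segment, Step 3 shows that only two forms are nonconstant on it, and $v_j$ is constant on $\Pi$ exactly when $u_j=\bar u$. Conversely, if only two mixing vectors differ from $\bar u$, their weighted average is $\bar u$. Pooling them lowers the rank to one. □

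### A.5. Proof of Theorem 3

Take $\mathcal X$ to be the convex hull of the range of $f$. Put $\xi_k=y_k-\mu(x_k)$, and define

$$L_k=A^{-1}(x_k)\sum_j\ell_j(x_k)\xi_{kj},\qquad W_k=D(y_k,\bar u)-x_k-L_k.$$

By Appendix A.1, for $|b-\bar u|\le\eta$ and every choice of maximizer,

$$D(y_k,b)=x_k+L_k+W_k-A^{-1}(x_k)(b-\bar u)+R_k(b),\tag{A.6}$$

where

$$|R_k(b)|\le C|b-\bar u|\big(|b-\bar u|+|\xi_k|\big)+C(1+|y_k|)I(|\xi_k|>\eta).$$

By (A.3) and the Poisson comparison, uniformly in $b$,

$$J^{-1}\sum_k|R_k(b)|\le C|b-\bar u|\{|b-\bar u|+O_p(\lambda^{-1/2})\}+O_p(e^{-c\lambda}).\tag{A.7}$$

We have $E_0W_k=\rho_\lambda(x_k)$ and $|W_k|\le C|\xi_k|^2$. Thus (A.4) gives

$$\max_r\Big|J^{-1}\sum_{k\le r}\{W_k-\rho_\lambda(x_k)\}\Big|=O_p(J^{-1/2}\lambda^{-1})=o_p(n^{-1/2}).\tag{A.8}$$

Let $\Lambda(t)=J^{-1}\sum_{k\le Jt}L_k$. At grid points, this is the centered sample mean of

$$I(s\le t)A^{-1}\{f(s)\}q/q^Tf(s),$$

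with $f$ replaced by its cell averages. That replacement changes the function by $I(s\le t)$ times a deterministic function tending uniformly to zero. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) shows that it changes $\Lambda$ by $o_p(n^{-1/2})$ uniformly in $t$, and that $\|\Lambda\|=O_p(n^{-1/2})$.

Since $A(x)x=\bar u$, we have $\Gamma(t)\bar u=F(t)$ and $E\phi_t=F(t)-K_t1_p=0$. Therefore, uniformly on the grid,

$$\Lambda(t)-K_t\Lambda(1)=n^{-1}\sum_i\phi_t(q_i,s_i)+o_p(n^{-1/2}).\tag{A.9}$$

We next locate $\check b$. Let

$$r_n=n^{-1/2}+\max_k|\rho_\lambda(x_k)|+e^{-c\lambda},$$

which tends to zero. The matrix $J^{-1}\sum_kA^{-1}(x_k)$ tends to the positive definite matrix $\Gamma(1)$. By (A.6)–(A.8), for $M$ large, the inequality

$$(b-\bar u)^T\Big\{J^{-1}\sum_kD(y_k,b)-1_p\Big\}<0$$

holds for all $|b-\bar u|=Mr_n$ with limiting probability arbitrarily close to one.

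If $|\check b-\bar u|>Mr_n$, take such a $b$ on the segment from $\bar u$ to $\check b$. The monotonicity in (A.1), together with $J^{-1}\sum_k\check x_k=1_p$, makes the left side nonnegative. Hence $\check b-\bar u=O_p(r_n)$.

Now sum (A.6) at $b=\check b$ over $k\le Jt$. Subtract $K_t$ times the corresponding sum over all cells, in which $\check F(1)-F(1)=0$. The coefficient of $\check b-\bar u$ tends uniformly to zero, because $\Gamma(t)=K_t\Gamma(1)$. By (A.7)–(A.9), uniformly on the grid,

$$\check F(t)-F(t)=n^{-1}\sum_i\phi_t(q_i,s_i)+J^{-1}\sum_k\{I(k\le Jt)I_p-K_t\}\rho_\lambda(x_k)+o_p(r_n)+O_p(e^{-c\lambda}).$$

The first assertion follows from (4) and the continuity of $\beta\circ f$. The second follows from Theorem 2(ii). □

### A.6. Proof of Proposition 1

Differentiating $B$ shows that $B\equiv0$ exactly when $\gamma\{f(s)\}$ is constant in $s$. By Theorem 2, $\gamma$ is a nonzero rational function. It is homogeneous of degree $-2$, so it is not constant on any open set.

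Nonconstancy of $\gamma\circ f$ is an open condition on $f$. If $\gamma\circ f$ is constant, choose $x'$ arbitrarily close to $f(1/2)$ with $\gamma(x')\ne\gamma\{f(1/2)\}$. Add $\{x'-f(1/2)\}g(s)$ to $f$, where $g$ is a fixed continuous function with integral zero, $g(0)=0$ and $g(1/2)=1$. This proves denseness.

By (A.1), $\bar u^T\rho_\lambda=0$, so $x^T\gamma(x)=\bar u^T\beta(x)=0$. Let $p=2$ and $f_1\ne f_2$, and suppose that $\gamma\circ f\equiv\gamma_0$. Then $\gamma_0^Tf\equiv0$. Distinct densities are linearly independent, so $\gamma_0=0$. The ratio $f_1/f_2$ covers an interval, and homogeneity makes $\gamma$ vanish on an open cone. This is a contradiction. □

### A.7. Proof of Theorem 4

Let $e_1,\dots,e_p$ be the coordinate vectors, and let $\kappa\in(0,1/2)$ be chosen below. Take a Lipschitz $f\in\mathcal F$ such that

$$f\Big(\frac{l-1}p+\frac z{2p}\Big)=\kappa(1_p+ze_l),\qquad0\le z\le1,\quad l=1,\dots,p.$$

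The gaps between these intervals allow each component to integrate to one.

By symmetry and (A.2), with probability tending to one we can write $\check x_k=h(N_k)/\lambda$. Here $h\ge0$ is a random function satisfying $|\nu|\le|h(\nu)|\le C|\nu|$ for every count vector $\nu$. For vectors that do not occur in the sample, we set $h(\nu)=|\nu|e_1$. Define

$$P_\nu(x)=\prod_je^{-\lambda\mu_j(x)}\frac{\{\lambda\mu_j(x)\}^{\nu_j}}{\nu_j!},\qquad\Psi(x)=\lambda^{-1}\sum_\nu h(\nu)P_\nu(x),$$

and let $G(t)=\int_0^t[\Psi\{f(s)\}-f(s)]ds$. All bounds below are uniform over such functions $h$.

*Reduction to $G$.* We have

$$\max_r\Big|J^{-1}\sum_{k\le r}\{\check x_k-\Psi(x_k)\}\Big|\le\frac Cn\sum_\nu|\nu|\max_r\Big|\sum_{k\le r}\{I(N_k=\nu)-P_\nu(x_k)\}\Big|.$$

By (A.4) and the Cauchy–Schwarz inequality, the expectation of the right side is at most

$$\frac Cn\Big(\sum_{\nu\ne0}|\nu|^{-m-1}\Big)^{1/2}\Big(\sum_kE_0|N_k|^{m+3}\Big)^{1/2}\le Cn^{-1/2}(1+\lambda)^{(m+2)/2}.$$

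On the convex hull of the range of $f$, $\Psi$ is bounded and has Lipschitz constant at most $C(1+\lambda)$. Replacing sums by integrals, and grid points by arbitrary points, therefore costs at most $C(1+\lambda)/J$. Since $m\ge2$,

$$\|\check F-F\|\ge\sup_t|G(t)|-O_p\{n^{-1/2}(1+\lambda)^m\}.\tag{A.10}$$

*A lower bound for $G$.* Choose $j$ such that $u_j$ is not a coordinate vector. Let $\nu^*$ represent a single observation from group $j$. Some coordinate $l$ has $h_l(\nu^*)\ge1/p$. Consider the entire function

$$U(z)=\int_0^z\big[\Psi_l\{\kappa(1_p+we_l)\}-\kappa(1+w)\big]dw.$$

For $z\in[0,1]$, $U(z)/(2p)$ is an increment of $G_l$. Thus $\Delta=\max_{[0,1]}|U|$ is at most $4p\sup_t|G(t)|$.

For complex $x$ we have $\sum_j|\mu_j(x)|\le\max_i|x_i|$. Summing the series for $\Psi$ in absolute value gives

$$|U(z)|\le Ce^{8\kappa\lambda}\qquad\text{for }|z|\le3.$$

At $z=-1$, the point $\kappa(1_p-e_l)$ is nonnegative, so every term of $\Psi_l$ is nonnegative. Keeping only $\nu^*$ gives

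$$U'(-1)\ge p^{-1}\kappa\pi_j(1-u_{jl})e^{-\kappa\lambda}\ge ce^{-\kappa\lambda}.$$

Let $\omega>0$ be the minimum, over $|z+1|=1/2$, of the harmonic measure of $[0,1]$ in the domain $\{|z|<3\}\setminus[0,1]$. This is an absolute constant. The two-constants theorem (Ransford, 1995, Section 4.3) bounds $|U|$ on that circle by $\Delta^\omega(Ce^{8\kappa\lambda})^{1-\omega}$. Cauchy's estimate now yields

$$ce^{-\kappa\lambda}\le2\Delta^\omega(Ce^{8\kappa\lambda})^{1-\omega}.$$

Hence $\Delta\ge ce^{-9\kappa\lambda/\omega}$. Choosing $\kappa\le\epsilon\omega/9$ and using (A.10) completes the proof. □

### A.8. Proof of Theorem 1

For a labelled design, $\check F$ agrees on the grid with the vector of within-group empirical distribution functions. Their influence function is $\phi_t$, which proves (a). Theorem 3 gives all the other sufficiency statements.

Suppose that the design is not labelled. If $\lambda$ is bounded along a subsequence, Theorem 4 gives an $f$ at which $\check F$ is inconsistent, and hence not efficient.

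If $\lambda\le C\log n$ along a subsequence, apply Theorem 4 with $\epsilon=1/(4C)$. Along that subsequence,

$$\|\check F-F\|\ge cn^{-1/4}-o_p(n^{-1/4}),$$

so $\check F$ is not efficient. This proves necessity in (b).

For (c), it remains to consider a subsequence on which $\lambda\to\infty$ and $\lambda\le Cn^{1/4}$. By Proposition 1, choose $f$ with $B\not\equiv0$. Theorem 3 gives

$$\Big\|\check F-F-n^{-1}\sum_i\phi_\cdot(q_i,s_i)\Big\|=\lambda^{-2}\Big\{\sup_t|B(t)|+o_p(1)\Big\},$$

which is not $o_p(n^{-1/2})$. □
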